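# Kernel imputation with missing data: A short proof of the uniform exponential bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the main theorem of Mojirsheibani [2007. Nonparametric curve estimation with missing data: a general empirical process approach. J. Statist. Plann. Inference 137, 2733–2758], an exponential bound on the uniform error of a multiple imputation estimator. The error is dominated by a deterministic bias and three variables with bounded differences, so that only three expectations need to be estimated. The resulting bound is smaller than the original one, does not depend on the number of imputations, and requires no smoothness assumptions. The supnorm bounds for single and multiple imputation are also recovered.

*Keywords:* Missing at random; Imputation; Kernel regression; Covering number; Bounded differences

## 1. Introduction

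When missing values are imputed by kernel regression, the resulting empirical process has dependent summands, each with a random denominator. Mojirsheibani (2007), referred to below as M07, deals with the dependence through a specially designed symmetrization. The denominators are controlled by tail bounds for several kernel estimators at every imputed point.

This article shows that both steps can be avoided. The imputed part of the estimator is a weighted sum of complete cases, and a variance calculation controls the weights. Once the weights are replaced by their conditional means, the kernel estimate appears only under an integral, where an algebraic identity removes its denominator.

The model is as follows. Let $(Z,\delta),(Z_1,\delta_1),\dots,(Z_n,\delta_n)$ be iid, with $Z=(X,Y)$. The vector $X\in R^d$ is always observed, and the vector $Y$ is observed when the indicator $\delta$ equals one. The data are missing at random (MAR), that is, $P\{\delta=1|Z\}=p(X)$. The target is $\mathscr V(g)=Eg(Z)$, where $g$ ranges over a class $\mathscr G$ of functions with $\|g\|_\infty\le B$.

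Split the sample, independently of its values, into parts $\mathscr D_\ell$ and $\mathscr D_m$ of sizes $\ell$ and $m=n-\ell$. Label the members of $\mathscr D_\ell$ by $1,\dots,\ell$. For a kernel $K$ and a bandwidth $h=h_\ell$, put $K_h(x)=h^{-d}K(x/h)$ and, with $0/0=0$,

$$
\varphi_j(x)=\frac{\delta_jK_h(X_j-x)}{\sum_{k=1}^{\ell}\delta_kK_h(X_k-x)},\qquad r_g(x)=\sum_{j=1}^{\ell}\varphi_j(x)g(Z_j).
$$

The estimator based on this split is

$$
\widehat{\mathscr V}_n(g)=\frac1n\sum_{i=1}^n\delta_ig(Z_i)+\frac1m\sum_{i=\ell+1}^n(1-\delta_i)r_g(X_i).
$$

Its average over $N$ splits is the multiple imputation estimator $\widehat{\mathscr V}_{\rm MI}(g)$. We use three conditions.

$(\mathscr F_0)$ *$X$ has a pdf $f$, and $f\ge f_{\min}>0$ on $S=\{f>0\}$.*

$(p)$ *$p\ge p_{\min}>0$ on $S$.*

$(\mathscr K_0)$ *$K$ is a bounded pdf.*

For a weight function $u\ge0$ on $R^d$, define the seminorm

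$$
\|g\|_{u,k}=\frac{\sum_{j=1}^k u(X_j)\delta_j|g(Z_j)|}{\sum_{j=1}^k u(X_j)}.
$$

Thus $\|\cdot\|_{1,n}$ corresponds to $u\equiv1$. We write $\|\cdot\|_{\mathscr W_\ell(x)}$ when $u=K_h(\cdot-x)$ and $k=\ell$. Let $\mathscr N(\eta,\mathscr G,\|\cdot\|)$ be the least number of open balls of radius $\eta$ that cover $\mathscr G$. By truncation, the centers may be taken to be bounded by $B$. As in M07, the suprema and covering numbers below are assumed to be measurable.

The main result of M07 is its Theorem 2.2, on which the applications to regression and density estimation rest. In addition to our three conditions, it assumes that

- $f$ is bounded and compactly supported;
- $f$ and $E[\delta g(Z)|X=x]$ have uniformly bounded first derivatives on the support;
- $K$ has finite first moments;
- $h_n\to0$, $nh_n^d\to\infty$, $\ell\to\infty$ and $\ell/m\to0$.

**Theorem 1.1** (M07, Theorem 2.2). *Under these assumptions, for each $\varepsilon>0$ and all sufficiently large $n$,*

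$$
\begin{aligned}
P\Big\{\sup_{g\in\mathscr G}|\widehat{\mathscr V}_{\rm MI}(g)-\mathscr V(g)|>\varepsilon\Big\}
&\le 8N\,E\Big[\mathscr N\Big(\frac{\varepsilon}{16},\mathscr G,\|\cdot\|_{1,n}\Big)\Big]e^{-n\varepsilon^2/(512B^2)}\\
&\quad+8Nm\,E\Big[\mathscr N\Big(\frac{p_{\min}\varepsilon}{32},\mathscr G,\|\cdot\|_{\mathscr W_\ell(X)}\Big)\Big]e^{-m\varepsilon^2/(512B^2)}\\
&\quad+8Nm\,\Delta_\ell\,\big[5e^{-c_1\ell h^d}+3e^{-c_2\ell h^d\varepsilon^2}\big],
\end{aligned}\tag{1}
$$

*where the constants $c_1,c_2>0$ are free of $n$ and*

$$
\Delta_\ell^2=E\Big[\mathscr N^2\Big(\frac{p_{\min}f_{\min}\varepsilon}{864\|f\|_\infty},\mathscr G,\|\cdot\|_{\mathscr W_\ell(X)}\Big)\Big].
$$

We obtain (1) with the explicit constants of Remark 2.1 of M07. The only property of those constants that we need is

$$
c_2\le\frac{p_{\min}^2f_{\min}^2}{512(54)^2B^2\|K\|_\infty(\|f\|_\infty+1)}\le c_0:=\frac{p_{\min}^2f_{\min}}{2048B^2\|K\|_\infty}.\tag{2}
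$$

We know of no earlier proof of Theorem 1.1 other than the original one. Chenouri et al. (2009) give related bounds for empirical measures built from incomplete data.

The ideas combined here have several sources. Treating a kernel regression estimate through the $L_1$ errors of its numerator and denominator follows Devroye and Wagner (1980). The exponential concentration of such errors is due to Devroye (1983), and its proof by bounded differences is in Devroye (1991). The use of bounded differences together with Rademacher averages is standard; see Bartlett and Mendelson (2002). The view of imputation as implicit inverse probability weighting is developed by Sharpnack (2019) for nearest neighbors, by Lin and Han (2022) for kernels and other linear smoothers, and by Han and Ding (2026) for sieves. Our contribution is the decomposition in Section 2, which reduces Theorem 1.1 to these elementary tools.

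## 2. A sharper bound for multiple imputation

Put $q=pf$, and let $w=(1-p)/p$ on $S$ and $w=0$ elsewhere. Then $wq=(1-p)f$ and $0\le w\le\omega:=1/p_{\min}-1$. Define

$$
q_h(x)=\int K_h(v-x)q(v)\,dv,\qquad w_h(v)=\int K_h(v-x)w(x)\,dx,
$$

and

$$
\beta(h)=\int w\,|q_h-q|+\int q\,|w_h-w|.
$$

This quantity does not involve $\mathscr G$, and it tends to zero with $h$ (Lemma 4.3). For $\varepsilon>0$, write

$$
\mathscr N_1=\mathscr N\Big(\frac\varepsilon{16},\mathscr G,\|\cdot\|_{1,n}\Big),\qquad
\mathscr N_2=\mathscr N\Big(\frac{p_{\min}\varepsilon}{32},\mathscr G,\|\cdot\|_{\mathscr W_\ell(X)}\Big).
$$

**Theorem 2.1.** *Assume $(\mathscr F_0)$, $(p)$ and $(\mathscr K_0)$, and suppose that*

$$
\ell\le m,\qquad B\big(\beta(h)+\sqrt{\ell/m}\,\big)\le\varepsilon/4,\qquad h^d\le16\|K\|_\infty/f_{\min}.\tag{3}
$$

*Then, for every $N\ge1$,*

$$
P\Big\{\sup_{g\in\mathscr G}|\widehat{\mathscr V}_{\rm MI}(g)-\mathscr V(g)|>\varepsilon\Big\}\le Q:=2E[\mathscr N_1]\,e^{-n\varepsilon^2/(512B^2)}+4E[\mathscr N_2]\,e^{-c_0\ell h^d\varepsilon^2}.
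$$

*Moreover, if $Q<1$, this probability is at most $\exp\{-\ell p_{\min}^2\varepsilon^2/(128B^2)\}$.*

Theorem 1.1 follows by comparing terms. Its assumptions give (3) for large $n$. The first term of $Q$ is at most the first term of (1). The radius in $\Delta_\ell$ is smaller than that in $\mathscr N_2$, so $E[\mathscr N_2]\le\Delta_\ell$. By (2), the second term of $Q$ is therefore at most the last term of (1).

**Remark 2.1.** Integrating the bias also takes care of the boundary of $S$, where a pointwise bound of order $h$, such as Lemma 4.2 of M07, can fail. For example, let $f$ be uniform on $[0,1]$, let $K$ be uniform on $[-1,1]$, and let $p\equiv1/2$. Then $|q_h-q|\ge1/8$ on $[0,h/2]$ for all small $h$.

**Proof of Theorem 2.1.** We may suppose that $Q<1$. Jensen's inequality then gives

$$
E\log(2\mathscr N_1)\le\frac{n\varepsilon^2}{512B^2},\qquad E\log(4\mathscr N_2)\le c_0\ell h^d\varepsilon^2.\tag{4}
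$$

By conditioning, we may regard the splits as fixed. The first two steps concern a single split.

1\. *Decomposition.* Observation $j\le\ell$ enters the imputed part of $\widehat{\mathscr V}_n$ with weight

$$
a_j=\frac1m\sum_{i=\ell+1}^n(1-\delta_i)\varphi_j(X_i),\qquad\text{and}\qquad \bar a_j:=E[a_j|\mathscr D_\ell]=\int wq\,\varphi_j.
$$

By MAR, $E[(1-\delta)g(Z)]=E[w(X)\delta g(Z)]$. Hence

$$
\widehat{\mathscr V}_n(g)-\mathscr V(g)=\Big\{\frac1n\sum_{i=1}^n\delta_ig(Z_i)-E[\delta g(Z)]\Big\}+\sum_{j=1}^\ell(a_j-\bar a_j)g(Z_j)+T(g),\tag{5}
$$

where $T(g)=\int wq\,r_g-E[w(X)\delta g(Z)]$. The first two terms are bounded in absolute value by

$$
U_1=\sup_{g\in\mathscr G}\Big|\frac1n\sum_{i=1}^n\delta_ig(Z_i)-E[\delta g(Z)]\Big|\qquad\text{and}\qquad U_2=B\sum_{j=1}^\ell|a_j-\bar a_j|.
$$

For the third, let

$$
s_g(x)=\frac1\ell\sum_{j=1}^\ell\delta_jg(Z_j)K_h(X_j-x).
$$

Then $s_1r_g=s_g$, even where $s_1=0$. Also $\int w\,Es_g=E[w_h(X)\delta g(Z)]$ by Fubini's theorem. Therefore

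$$
T(g)=\int w\,(q-s_1)\,r_g+\int w\,(s_g-Es_g)+E[(w_h-w)(X)\,\delta g(Z)].
$$

Let $\mathscr G'$ be $\mathscr G$ with the constant function $B$ adjoined. Since $|r_g|\le B$ and $Es_1=q_h$, we have $|(q-s_1)r_g|\le B|q-q_h|+|s_B-Es_B|$. It follows that

$$
|T(g)|\le B\beta(h)+2\omega U_3,\qquad U_3:=\int_S\sup_{g\in\mathscr G'}|s_g(x)-Es_g(x)|\,dx.\tag{6}
$$

2\. *Three expectations.* Lemma 4.1 with $u\equiv1$, together with (4), gives

$$
EU_1\le\frac\varepsilon8+2B\sqrt{\frac{2\varepsilon^2}{512B^2}}=\frac\varepsilon4.
$$

Given $\mathscr D_\ell$, the weight $a_j$ is an average of $m$ iid variables in $[0,1]$, so its conditional variance is at most $\bar a_j/m$. Since $\sum_j\bar a_j\le1$,

$$
E[U_2|\mathscr D_\ell]\le B\sum_{j=1}^\ell\sqrt{\bar a_j/m}\le B\sqrt{\ell/m}.
$$

For $U_3$, note that $f_h(x):=EK_h(X-x)$ is a pdf and that $EK_h^2(X-x)\le\|K\|_\infty h^{-d}f_h(x)$. For $\eta>0$, put

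$$
H(x)=E\log\big(4\mathscr N(\eta,\mathscr G,\|\cdot\|_{\mathscr W_\ell(x)})\big).
$$

Adjoining one function at most doubles a covering number. Applying Lemma 4.1 to $\mathscr G'$ with $u=K_h(\cdot-x)$, and integrating, we get

$$
\begin{aligned}
EU_3&\le\int_S\bigg\{2\eta f_h(x)+2B\sqrt{\frac{2\|K\|_\infty f_h(x)H(x)}{\ell h^d}}\bigg\}dx\\
&\le2\eta+2B\sqrt{\frac{2\|K\|_\infty EH(X)}{f_{\min}\,\ell h^d}}.
\end{aligned}\tag{7}
$$

The last line uses the Cauchy–Schwarz inequality and $\int_SH\le EH(X)/f_{\min}$. Take $\eta=p_{\min}\varepsilon/32$, so that $EH(X)=E\log(4\mathscr N_2)$. By (4) and the definition of $c_0$, each of the two terms in (7) is at most $p_{\min}\varepsilon/16$. Thus $2\omega EU_3\le\varepsilon/4$.

Combining the three estimates with (3), (5) and (6) gives

$$
\sup_{g\in\mathscr G}|\widehat{\mathscr V}_n(g)-\mathscr V(g)|\le\frac{3\varepsilon}4+D,\tag{8}
$$

where

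$$
D=(U_1-EU_1)+(U_2-E[U_2|\mathscr D_\ell])+2\omega(U_3-EU_3).
$$

3\. *Concentration.* Replacing one observation changes $U_1$ by at most $2B/n$. Replacing one member of $\mathscr D_m$ changes $U_2$ by at most $2B/m$, because $\sum_j\varphi_j\le1$. Replacing one member of $\mathscr D_\ell$ changes $U_3$ by at most $2B/\ell$, because $\int K_h=1$. Apply Lemma 4.2, conditionally on $\mathscr D_\ell$ in the case of $U_2$. Since $\ell\le m\le n$, each of the three centered variables $\xi$ in parentheses above satisfies

$$
Ee^{\lambda\xi}\le e^{\lambda^2B^2/(2\ell)},\qquad\lambda>0.\tag{9}
$$

Let $\bar D$ be the average of $D$ over the $N$ splits. As $2+2\omega=2/p_{\min}$, the variable $p_{\min}\bar D/2$ is a convex combination of variables satisfying (9). By convexity of the exponential it also satisfies (9), whatever the dependence among them. Now average (8) over the splits and use Markov's inequality with $\lambda=\ell p_{\min}\varepsilon/(8B^2)$:

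$$
P\Big\{\sup_{g\in\mathscr G}|\widehat{\mathscr V}_{\rm MI}(g)-\mathscr V(g)|>\varepsilon\Big\}\le P\Big\{\frac{p_{\min}\bar D}2>\frac{p_{\min}\varepsilon}8\Big\}\le e^{-\ell p_{\min}^2\varepsilon^2/(128B^2)}.
$$

By the last condition in (3), the right side is at most $e^{-c_0\ell h^d\varepsilon^2}\le Q$. □

## 3. Applications to totally bounded classes

This section, which is not needed for Theorem 1.1, recovers Theorems 2.1 and 1.2 of M07. Throughout, $(\mathscr F_0)$, $(p)$ and $(\mathscr K_0)$ hold, and $\mathscr G$ has finite supnorm covering numbers $\mathscr N_\infty(\eta,\mathscr G)$.

### 3.1. Multiple imputation

**Theorem 3.1.** *If $h_\ell\to0$ and $\ell/m\to0$, then for each $\varepsilon>0$ and all large $n$,*

$$
P\Big\{\sup_{g\in\mathscr G}|\widehat{\mathscr V}_{\rm MI}(g)-\mathscr V(g)|>\varepsilon\Big\}\le6\,\mathscr N_\infty(\varepsilon/3,\mathscr G)\,e^{-c_0\ell h_\ell^d\varepsilon^2/36}.
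$$

**Proof.** The estimator is linear in $g$, and $|\widehat{\mathscr V}_{\rm MI}(g)|\le(1+\ell/n)\|g\|_\infty$. When $\ell\le m$, replacing $g$ by the nearest center of an $\varepsilon/3$-cover therefore changes the error by at most $5\varepsilon/6$. Apply Theorem 2.1 to each center separately, with $\varepsilon/6$ in place of $\varepsilon$ and $\mathscr N_1=\mathscr N_2=1$. The result follows because $c_0\ell h_\ell^d\le n/(512B^2)$ for large $n$. □

### 3.2. Single imputation

Now compute $r_g$ from the whole sample, with $h=h_n$, and let

$$
\overline{\mathscr V}_n(g)=\frac1n\sum_{i=1}^n\{\delta_ig(Z_i)+(1-\delta_i)r_g(X_i)\}.
$$

This coincides with the leave-one-out estimator (2) of M07, since incomplete cases do not contribute to $r_g$.

**Theorem 3.2.** *If $h_n\to0$ and $nh_n^d\to\infty$, then for each $\varepsilon>0$ and all large $n$,*

$$
P\Big\{\sup_{g\in\mathscr G}|\overline{\mathscr V}_n(g)-\mathscr V(g)|>\varepsilon\Big\}\le7\,\mathscr N_\infty(\varepsilon/3,\mathscr G)\,e^{-np_{\min}^2\varepsilon^2/(1800B^2)}.
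$$

*If only $h_n\to0$ is assumed, then for any $C>0$ the probability is at most $10n\,\mathscr N_\infty(\varepsilon/3,\mathscr G)e^{-Cnh_n^d\varepsilon^2}$ for all large $n$.*

**Proof.** Put $t=\varepsilon/15$. Since $|\overline{\mathscr V}_n(g)|\le\|g\|_\infty$, it suffices to bound the probability of an error above $5t$ at each center $g$ of an $\varepsilon/3$-cover. Let $\pi=P\{\delta=0\}$ and $\mu=\pi^{-1}\int wq\,r_g$, with $\mu=0$ if $\pi=0$. Then $|\mu|\le B$, and the error equals

$$
\Big\{\frac1n\sum_i\delta_ig(Z_i)-E[\delta g(Z)]\Big\}+\frac1n\sum_i(1-\delta_i)(r_g(X_i)-\mu)+\mu\Big\{\frac1n\sum_i(1-\delta_i)-\pi\Big\}+T(g).
$$

Given all the $\delta_i$ and the complete cases, $r_g$ is fixed and the $X_i$ with $\delta_i=0$ are iid with pdf $wq/\pi$. The second term is thus conditionally centered. By Lemma 4.2, each of the first three terms exceeds $t$ in absolute value with probability at most $2e^{-nt^2/(2B^2)}$.

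The derivations of (6) and (7) apply with $\ell=n$ and $\mathscr G=\{g\}$. Letting $\eta\downarrow0$ in (7) shows that $B\beta(h_n)+2\omega EU_3\le t$ for large $n$. Lemma 4.2 then gives $P\{|T(g)|>2t\}\le e^{-np_{\min}^2t^2/(8B^2)}$. Adding the four probabilities proves the first claim.

The second claim is trivial for those $n$ with $Cnh_n^d\varepsilon^2\le\log n$. If infinitely many other $n$ remain, then $nh_n^d\to\infty$ along them and the first claim applies. Its bound is eventually the smaller one, because $h_n\to0$. □

## 4. Proofs of auxiliary results

The three lemmas used above are versions of textbook facts.

**Lemma 4.1.** *For bounded $u\ge0$ and $\eta>0$, let $M=\mathscr N(\eta,\mathscr G,\|\cdot\|_{u,k})$. Then*

$$
E\sup_{g\in\mathscr G}\Big|\frac1k\sum_{j=1}^ku(X_j)\delta_jg(Z_j)-E[u(X)\delta g(Z)]\Big|\le2\eta\,Eu(X)+2B\sqrt{\frac{2\,Eu^2(X)\,E\log(2M)}k}.
$$

**Lemma 4.2** (McDiarmid, 1989). *Let $U$ be a function of $k$ independent variables that changes by at most $2B/k$ when any one of them is replaced. Then, for $\lambda,t>0$,*

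$$
Ee^{\lambda(U-EU)}\le e^{\lambda^2B^2/(2k)}\qquad\text{and}\qquad P\{U-EU>t\}\le e^{-kt^2/(2B^2)}.
$$

**Lemma 4.3.** *Under $(\mathscr F_0)$, $(p)$ and $(\mathscr K_0)$, $\beta(h)\to0$ as $h\to0$.*

**Proof of Lemma 4.1.** Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs, independent of the data. By the usual symmetrization inequality (van der Vaart and Wellner, 1996, Lemma 2.3.1), the left side is at most

$$
\frac2k\,E\sup_{g\in\mathscr G}\Big|\sum_{j=1}^k\sigma_ju(X_j)\delta_jg(Z_j)\Big|.
$$

Fix the data. Replacing $g$ by the nearest of the $M$ centers changes the sum by at most $\eta\sum_ju(X_j)$. For $M$ vectors $v$ of Euclidean norm at most $\rho$, one has $E\max_v|\sum_j\sigma_jv_j|\le\rho\sqrt{2\log(2M)}$ (Massart, 2000, Lemma 5.2, applied to the vectors $\pm v$). Here we may take $\rho^2=B^2\sum_ju^2(X_j)$. The last display is therefore at most

$$
2\eta\,Eu(X)+\frac{2B}k\,E\sqrt{2\log(2M)\sum_{j=1}^ku^2(X_j)},
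$$

and the Cauchy–Schwarz inequality finishes the proof. □

**Proof of Lemma 4.2.** Reveal the variables one at a time. This writes $U-EU$ as a sum of $k$ martingale differences, each lying, given the past, in an interval of length $2B/k$. By Hoeffding's lemma, a centered variable in an interval of length $c$ has moment generating function at most $e^{\lambda^2c^2/8}$. Applying this $k$ times gives the first bound. The second follows from Markov's inequality with $\lambda=kt/B^2$. □

**Proof of Lemma 4.3.** The set $S$ has Lebesgue measure at most $1/f_{\min}$, so $w$ is integrable, as is $q$. Convolutions of an integrable function with a rescaled pdf converge to that function in $L_1$ (Folland, 1999, Theorem 8.14). Hence $\|q_h-q\|_1\to0$ and $\|w_h-w\|_1\to0$. Since $w$ and $w_h$ take values in $[0,\omega]$, for every $L>0$,

$$
\beta(h)\le\omega\|q_h-q\|_1+L\|w_h-w\|_1+\omega\int_{\{q>L\}}q.
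$$

Let $h\to0$, and then $L\to\infty$. □
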